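# A (4 − ε)/(1 + L) Approximation for Network Revenue Management under Nonstationary Arrivals When L Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study accept-or-reject network revenue management with known, independent, nonstationary arrivals, where each product uses one unit of each of at most $L$ resources. Ma, Rusmevichientong, Sumida and Topaloglu (2020) gave a policy that earns at least $1/(1+L)$ of the optimal expected revenue. We raise the leading constant from one to four. For every fixed $\varepsilon>0$ and every $L$ above a threshold that depends only on $\varepsilon$, we give a randomized policy that earns at least $(4-\varepsilon)/(1+L)$ of the expected revenue of the optimal policy. The capacities are arbitrary, and the running time is polynomial with an exponent that does not depend on $L$. No such guarantee is possible relative to the fluid linear program. The constant four matches the best one known for weighted set packing, which is the case of deterministic arrivals. The threshold on $L$ and the exponent are very large, so the improvement is asymptotic.

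*Key words:* network revenue management, approximation algorithms, optimal online policy, set packing

## 1. Introduction

A firm owns limited capacities of several resources and sells products that each consume a subset of them. Requests arrive at random over a finite horizon, and each must be accepted or rejected on arrival. The optimal decision depends on all remaining capacities at once, so the dynamic program has exponentially many states. One therefore asks what fraction of the optimal expected revenue can be earned in polynomial time.

Ma et al. (2020) showed that the fraction is at least $1/(1+L)$, where $L$ is the largest number of resources used by a product. Their proof compares the policy with the fluid linear program, and that comparison cannot yield more than about $1/L$. In this paper, we use a stronger relaxation and obtain almost four times their guarantee when $L$ is large.

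**Contributions:** We work with the model and benchmark of Theorem 3.5 of Ma et al. (2020). For each $\varepsilon>0$, we give a constant $K$ and a randomized polynomial-time policy that earns at least
$$\frac{4-\varepsilon}{\max\{1+L,\,K\}}$$
of the optimal expected revenue. The result extends to requests with several service modes. The constant $K$ is doubly exponential in a polynomial of $1/\varepsilon$, and the exponent of the running time is $O(K)$. We obtain no improvement for small $L$, and we do not treat customer choice.

The policy has three components. A linear program describes exactly what a policy can do near any $K$ resources of unit capacity. A random process then combines samples from these local solutions into a tentative plan, which is a set of future requests that we would like to accept. A planned request may be very unlikely to arrive, so the last component revises the plan in every period to match the actual arrival. The key fact is that the process is stable. Removing a few requests from a plan typically changes the likelihood of the remainder by only a constant factor, and this makes the revisions nearly lossless.

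**Literature Review:** The guarantee of Ma et al. (2020) has been extended to reusable resources by Baek and Ma (2022) and to Markovian arrivals by Jiang (2023). Correa et al. (2024) obtain the same ratio for online combinatorial auctions. Ma, MacRury and Zhang (2024) show that $1/(1+L)$ is tight relative to the fluid program when $L$ is a prime power. They obtain lower-order gains in special cases, such as Poisson arrivals. Aminian et al. (2026) give guarantees close to one when all capacities are large compared with $\log L$. For arbitrary capacities and arrival probabilities, we know of no earlier guarantee $c/L$ with a constant $c>1$.

With deterministic arrivals and unit capacities, the problem is weighted $L$-set packing. Berman (2000) obtained essentially $2/(1+L)$ for it, and two recent preprints (arXiv:2612.06893 and arXiv:2612.07662) reach the leading term $4/L$. We claim no new guarantee for that case, and the offline part of our argument may overlap with theirs. Our contribution is to attain the same constant under random arrivals.

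Several of our tools have precedents. Anari et al. (2019) and Papadimitriou et al. (2021) use constraints that are valid only for online policies, and Chan and Lau (2012) add local constraints to the set packing relaxation. Our quadratic potential is in the spirit of Motzkin and Straus (1965) and Shearer (1983). The factor $1/4$ enters through the triple count of Goodman (1959). The idea of resampling a simulated solution as requests arrive is the simulate-then-replace method of Aminian et al. (2026). They resample one element at a time. Our planned requests are strongly dependent, so we resample a request together with the later requests drawn with it.

**Organization:** Section 2 states the problem. Section 3 constructs the policy, proves its guarantee, and discusses limits. Section 4 gives two extensions, and Section 5 concludes.

## 2. Problem Formulation

Resource $i$ has integer capacity $C_i\ge1$. Product $j$ earns $r_j>0$ and uses one unit of each resource in a set $A^j$ with $|A^j|\le L$. In period $t\in\{1,\dots,T\}$, product $j$ is requested with known probability $\lambda_j^t$. At most one product is requested per period, and periods are independent. We write $\mathsf{OPT}$ for the largest expected revenue of any policy. All data are rational, and an algorithm may toss coins with rational biases.

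A *request* is a pair $v=(t,j)$ with $\lambda_j^t>0$. We set $\lambda_v=\lambda_j^t$, $r_v=r_j$ and $A_v=A^j$, and let $\mathcal V$ be the set of requests. A set of requests is *feasible* if it respects all capacities and has at most one request per period. For a set $S$ of requests, $S^{<t}$ denotes its requests from periods before $t$.

A *token* is a period or a resource of capacity one. For $v=(t,j)$, let $U_v$ consist of $t$ and the resources of capacity one in $A_v$, so that $|U_v|\le 1+L$. Requests $u$ and $v$ *conflict* if $U_u\cap U_v\ne\varnothing$. In particular, each request conflicts with itself.

## 3. Approximate Policy

Sections 3.1 to 3.3 describe the three components of the policy, and Section 3.4 proves the guarantee. Fix $\varepsilon\le1/5$ with $1/\varepsilon$ an integer, and set
$$\tau=\lceil\ln(1/\varepsilon)\rceil,\quad B=8\cdot3^{16\tau},\quad \Gamma=2B^2/\varepsilon,\quad G=2\tau\Gamma,\quad \Lambda=G^2/\varepsilon,$$
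$$\kappa=B\Lambda,\quad \delta=\frac{\varepsilon}{\tau\kappa^2B^2},\quad \ell=\Lambda B^2,\quad \bar s=2^\ell .$$
Lemma 3.8 supplies a positive integer $\Theta$ that depends only on these constants. We then set
$$\theta=\frac1{2\,\Theta\,4^{\bar s}},\qquad K=\bar s/\theta,\qquad D=\max\{1+L,K\}.$$

### 3.1 A Linear Program with Local Constraints

**Definition 3.1 (Nonanticipating Sets)** A random set $R$ of requests is *nonanticipating* if, for every request $v=(t,j)$ and every set $P$,
$$\mathbb P\{R^{<t}=P,\ v\in R\}\le\lambda_v\,\mathbb P\{R^{<t}=P\}.$$

This condition is linear in the distribution of $R$, so mixtures preserve it. Independent thinning also preserves it. Indeed, if $S$ keeps each $u\in R$ independently with probability $p_u$, then conditioning on $R^{<t}$ gives
$$\mathbb P\{S^{<t}=P,\ v\in S\}\le p_v\lambda_v\,\mathbb P\{S^{<t}=P\}.\tag{1}$$

For each set $E$ of at most $K$ tokens, let $\mathcal V_E=\{v:U_v\cap E\neq\varnothing\}$. The variables of our linear program are numbers $x_v\ge 0$ and, for each such $E$, a distribution $\pi_E$ over the feasible subsets of $\mathcal V_E$:
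$$\begin{aligned}\max\ \ &\sum_v r_vx_v\\ \text{s.t.}\ \ &\sum_{v:\,i\in A_v}x_v\le C_i&&\text{for all } i,\\ &\pi_E\{R:v\in R\}=x_v&&\text{for all } E \text{ and } v\in\mathcal V_E,\\ &\pi_E\text{ is nonanticipating}&&\text{for all } E.\end{aligned}\tag{2}$$
A feasible subset of $\mathcal V_E$ has at most $K$ members, so (2) has polynomial size. Fix an optimal solution and put
$$\mu_v=x_v/D,\qquad W=\sum_vr_v\mu_v.$$

**Lemma 3.2 (Upper Bound and Local Samples)**

*(a) We have $\mathsf{OPT}\le DW$.*

*(b) For each $v$, we have $\mu_v\le\lambda_v/D$, and the requests that conflict with $v$ have total $\mu$-mass at most one.*

*(c) For each set $U$ of at most $D$ tokens, we can compute in polynomial time the distribution of a nonanticipating feasible set $R_U$ such that $|R_U|\le K$ and $\mathbb P\{v\in R_U\}=K\mu_v$ whenever $U_v\cap U\ne\varnothing$.*

*Proof:* Let $R$ be the set accepted by an optimal policy. Take $x_v=\mathbb P\{v\in R\}$, and let $\pi_E$ be the law of $R\cap\mathcal V_E$. The arrival in period $t$ is independent of $R^{<t}$, so this solution is feasible in (2). This proves (a).

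The constraints for single tokens give $x_v\le\lambda_v$, and they show that the requests using any one token have total $x$-mass at most one. Since $|U_v|\le D$, part (b) follows.

For (c), pad $U$ with dummy elements to size $D$ and choose $K$ elements uniformly without replacement. Let $E$ be the tokens chosen, and sample from $\pi_E$. If $U_v$ meets $U$, then $v$ is sampled with probability at least $(K/D)x_v$. Independent thinning makes this probability exact. $\square$

### 3.2 Constructing a Tentative Plan

The *neighborhood* $N(v)$ consists of the requests $u$ that conflict with $v$ and satisfy $1/\Lambda\le r_u/r_v\le\Lambda$. This relation is reflexive and symmetric, and $\mu(N(v))\le1$.

A *hub* is a request or a period. For a period $t$, we set $U_t=\{t\}$ and $\mu_t=1$, and let $N(t)$ be the set of requests of that period. For each request $v$, the hubs $h$ with $v\in N(h)$ thus have total mass at most two. Sums over $u$, $v$ and $v'$ always range over requests.

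Define $\eta$ by $1/\eta=1/\delta+\Gamma(|\mathcal V|+T)$. The construction has $n=\tau/\eta$ *steps*, all carried out before the selling horizon begins.

**Bundles.** Independently in each step $k$, we choose a hub $h_k=h$ and a scale $s\in\{2,4,\dots,2^\ell\}$ with probability $\eta\Gamma\mu_h/(s\ell)$. These probabilities sum to at most one, and otherwise the step is idle. We call this choice the *type* of the step.

Given $(h,s)$, we sample $R_{U_h}$ and keep each of its members in $N(h)$ independently with probability $s/K\le\theta$. The kept requests form the *bundle* $S_k$. An idle step has $S_k=\varnothing$. We write $\nu_k$ for the law of $S_k$ given the type. A *candidate* is a pair $(k,u)$ with $u\in S_k$.

**State.** Each request has an availability $a_v\in\{0,1\}$ and a multiplier $b_v$. Initially $a_v=1$ and $b_v=8$. From these we compute
$$y_v=\mu_va_vb_v,\qquad d_v=\sum_{u\in N(v)}y_u,\qquad \bar d_v=\sum_{u\in N(v)}\frac{r_u}{r_v}y_u,\qquad \sigma_v=1-\frac{d_v+\bar d_v}{16}.$$
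Let $w_h=a_hb_h$ if the hub $h$ is a request, and $w_h=\varepsilon$ if it is a period.

**Marking.** For $k=1,\dots,n$, we do the following. All quantities are evaluated at the start of the step.

1. Mark each $u\in S_k$ independently with probability
$$q(u,h_k)=\frac{a_ub_u\,w_{h_k}}{\Gamma(d_u+\varepsilon)}.\tag{3}$$
2. Set $a_v=0$ for every neighbor $v$ of a marked request.
3. For every $v$, replace $b_v$ by $b_v+\eta g_v$, where $g_v$ is the median of $-\kappa b_v$, $\sigma_v/\delta$ and $16b_v$.

Each step multiplies $b_v$ by a factor between $1-\eta\kappa\ge1/2$ and $1+16\eta$. Hence, at all times,
$$4^{-\kappa\tau}\le b_v\le B,\qquad d_v\le B,\qquad |\sigma_v|\le\kappa-3,\qquad |g_v|\le\kappa B.\tag{4}$$
It follows that each probability in (3) is either zero or lies in $[q_0,1/2]$, where $q_0=\varepsilon\,4^{-2\kappa\tau}/(2\Gamma B)$.

**Confirmation.** A candidate $(k,v)$ is *overruled* if the bundle of another step contains a request $u$ that conflicts with $v$ and has $r_u>\Lambda r_v$. After the last step, we confirm each marked candidate that is not overruled, independently with probability $1-\varepsilon$.

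The *record* $\omega$ lists all types, bundles, marks and confirmations. It does not include the sets $R_{U_h}$. We consider only records of positive probability. The *plan* $F(\omega)$ is the set of confirmed requests.

No two confirmed candidates conflict. Within one step, this holds because bundles are feasible. Across steps, two neighbors cannot both be marked, and in any other conflicting pair the cheaper candidate is overruled. In particular, a plan has at most one request per period. A plan may overuse a resource of capacity two or more, but we will show that this costs little.

### 3.3 Executing the Plan

Fix a period $t$. If $F(\omega)$ has no request of period $t$, set $\Psi_t(\omega)=\omega$. Otherwise, let $k$ be the step of that request. We obtain $\Psi_t(\omega)$ by replacing $S_k$ with $S_k^{<t}$ and keeping the marks and confirmations of all remaining candidates.

The new record has positive probability, for three reasons. Thinning can produce the shorter bundle. Availabilities can only increase and no new candidate is overruled, so every remaining mark and confirmation is still possible. Finally, every marking or confirmation coin can fail.

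The records with a common image $\omega_0$ under $\Psi_t$ form a *$t$-class*. The class contains $\omega_0$, whose plan has no request of period $t$. All plans in a class agree before period $t$.

Suppose that $v=(t,j)$ is confirmed in step $k$ of $\omega$, and let $\omega_0=\Psi_t(\omega)$. The coins of the candidates in $S_k^{<t}$ have the same probabilities in both records, so
$$\mathbb P(\omega)=\mathbb P(\omega_0)\;\frac{\nu_k(S_k)}{\nu_k(S_k^{<t})}\;\chi(\omega)\,\rho(\omega).\tag{5}$$
Here $\chi(\omega)$ is the product of the probabilities of the coin outcomes on $S_k\setminus S_k^{<t}$. The factor $\rho(\omega)$ is the product, over the coins of all other steps, of the probability of the outcome in $\omega$ divided by its probability in $\omega_0$.

For any step $m$, define
$$f_m(v)=\frac{\nu_m\{S:\ S^{<t}=S_m,\ v\in S\}}{\nu_m(S_m)}.$$
We call $\omega$ *regular for $v$* if $v$ is confirmed in some step $k$ and
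$$\rho(\omega)\le\Theta\qquad\text{and}\qquad\sum_{m\ne k}f_m(v)\le\theta\lambda_v.\tag{6}$$

The policy is as follows.

- **Initialization:** Solve (2) and sample a record $\omega^0$.
- **Period $t$:** Let $\mathbb Q$ be the law of a record conditioned on the $t$-class of $\omega^{t-1}$. For each request $v$ of period $t$, let $p_v=\mathbb Q\{\text{regular for }v\}$. If $v$ arrives, *select* it with probability $p_v/\lambda_v$.
  - If $v$ is selected, draw $\omega^t$ from $\mathbb Q$ conditioned on being regular for $v$, and accept $v$ if the remaining capacities allow.
  - If nothing is selected, accept nothing, and draw $\omega^t$ from $\mathbb Q$ conditioned on being regular for no request of period $t$.

Lemma 3.7 shows that $p_v\le\lambda_v$, so the policy is well defined.

### 3.4 Performance Guarantee for the Approximate Policy

**Theorem 3.3 (Performance)** *In the model of Section 2, the policy above earns expected revenue at least*
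$$\frac{4-21\varepsilon}{\max\{1+L,K\}}\;\mathsf{OPT}.$$
*The constant $K$ depends only on $\varepsilon$. For fixed $\varepsilon$, the running time is polynomial in the input size, with an exponent independent of $L$.*

Rescaling $\varepsilon$ gives the guarantee stated in the introduction. The proof has two parts. Lemmas 3.4 to 3.6 show that the plan is worth nearly $4W$, and Lemmas 3.7 to 3.9 show that the policy collects nearly all of this amount.

**Lemma 3.4 (Properties of Bundles)** *The following hold for all requests $v,v'$ and all steps $k$.*

*(a) If $v\in N(h)$, then $\mathbb P\{h_k=h,\ v\in S_k\}=\eta\Gamma\mu_h\mu_v$. Moreover,*
$$\sum_m\mathbb P\{v\in S_m\}\le G\mu_v,\qquad \sum_m\mathbb E\big[|S_m|\,\mathbb 1_{\{v\in S_m\}}\big]\le(1+\bar s)G\mu_v.$$

*(b) The probability that $h_k\in N(v)$, or that $S_k$ contains distinct requests $u\in N(v)$ and $u'\in N(v')$, is at most $17\eta\Gamma/\ell$.*

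*(c) We always have $f_k(v)\le4^{\bar s}\theta\lambda_v$. Moreover, $\sum_m\mathbb E f_m(v)\le G\mu_v$.*

*Proof:* Given the type $(h,s)$, a request $v\in N(h)$ is in the bundle with probability $s\mu_v$. Summing over scales, hubs and steps gives the first two claims in (a). Given that $v$ is in a bundle, the expected number of other members is at most $\theta K=\bar s$, which gives the third.

For (b), we have $\mathbb P\{h_k\in N(v)\}\le\eta\Gamma/\ell$ because $\sum_s1/s\le1$. Let $Y_{h,v}=|R_{U_h}\cap N(h)\cap N(v)|/K$. Given $(h,s)$ and $R_{U_h}$, the second event has probability at most
$$\min\{1,s^2Y_{h,v}Y_{h,v'}\}\le\min\{1,s^2Y_{h,v}^2\}+\min\{1,s^2Y_{h,v'}^2\}.$$
For every $Y\ge0$, summing two geometric series gives $\sum_s\min\{1/s,\,sY^2\}\le4Y$. The law of $R_{U_h}$ does not depend on $s$, and
$$\sum_h\mu_h\,\mathbb EY_{h,v}=\sum_{u\in N(v)}\mu_u\sum_{h:\,u\in N(h)}\mu_h\le2.$$
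The second event therefore has probability at most $16\eta\Gamma/\ell$.

For (c), let $v=(t,j)$. At most $K$ requests are subject to thinning, so for every set $P$,
$$\nu_k(P)\ge(1-\theta)^K\,\nu_k\{S:S^{<t}=P\}\ge4^{-\bar s}\,\nu_k\{S:S^{<t}=P\}.$$
Together with (1), this bounds $f_k(v)$. Finally, $\mathbb Ef_m(v)\le\mathbb P\{v\in S_m\}$ by definition, so (a) applies. $\square$

We estimate the revenue that remains to be marked by the potential
$$\Phi(y)=\sum_vr_vy_v\Big(1-\frac{d_v}{16}\Big).$$
The next lemma shows that, up to small errors, the revenue marked in a step pays for the decrease in $\Phi$.

**Lemma 3.5 (Change in the Potential)** *Condition on the state at the start of a step. The expected revenue marked in the step is $\eta\sum_ur_uy_u$, and the expected change in $\Phi$ is at least*
$$-(1+\varepsilon)\,\eta\sum_ur_uy_u-5\eta\varepsilon W/\tau.$$

*Proof:* By Lemma 3.4(a) and (3), for $u\in N(h)$,
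$$\mathbb P\{u\text{ is marked and the hub is }h\}=\eta\,y_u\,\frac{\mu_hw_h}{d_u+\varepsilon}.\tag{7}$$
The fractions sum to one over $h$. So $u$ is marked with probability $\eta y_u$, which proves the first claim.

Let $X_v$ indicate that a neighbor of $v$ is marked in this step. Then $\mathbb EX_v\le\eta d_v\le\eta B$. The change in $y_v$ is
$$\Delta_v=\eta\mu_va_vg_v(1-X_v)-y_vX_v.$$
Since $\Phi$ is quadratic, its change is exactly
$$\sum_vr_v\sigma_v\Delta_v-\frac1{16}\sum_v\sum_{v'\in N(v)}r_v\Delta_v\Delta_{v'}.\tag{8}$$

*The linear term.* Write $\sigma_v^+$ and $\sigma_v^-$ for the positive and negative parts of $\sigma_v$. If $\sigma_v>0$, then $d_v<16$. Using (4), the expectation of the first sum in (8) is at least
$$\eta\sum_vr_v\mu_va_v\big(\sigma_vg_v-16\sigma_v^+b_v\big)-\eta^2\kappa^2B^2W.\tag{9}$$

*The quadratic term.* By (4) and $\kappa\ge B$,
$$\mathbb E[\Delta_v\Delta_{v'}]\le y_vy_{v'}\,\mathbb E[X_vX_{v'}]+3\eta^2\kappa^2B^2\mu_v\mu_{v'}.$$
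If $X_vX_{v'}=1$, then either the event in Lemma 3.4(b) occurs, or some $u\in N(v)\cap N(v')$ is marked while the hub lies outside $N(v)$. The first case contributes at most $2\eta\Gamma B^2W/\ell$ to the term subtracted in (8).

For the second case, let $m_{uv}=\sum_{v'\in N(u)\cap N(v)}y_{v'}$. By (7), the probability that $u$ is marked with a hub outside $N(v)$ is $\eta y_u\big(1-m_{uv}/(d_u+\varepsilon)\big)$. Summing over $v'$, this case contributes at most
$$\frac\eta{16}\sum_uy_u\sum_{v\in N(u)}r_vy_v\,m_{uv}\Big(1-\frac{m_{uv}}{d_u+\varepsilon}\Big)\le\frac\eta{64}\sum_ur_uy_u\,\bar d_u\,(d_u+\varepsilon).$$
Here we used $p(1-p)\le1/4$, which is the source of the constant four. By the inequality of arithmetic and geometric means and by (4),
$$\frac{\bar d_u(d_u+\varepsilon)}{64}\le\Big(1-\sigma_u+\frac\varepsilon{16}\Big)^2\le1+\varepsilon+\kappa\sigma_u^-.$$

*Combining the terms.* Together with (9), these bounds show that the expected change in $\Phi$ is at least
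$$-(1+\varepsilon)\eta\sum_ur_uy_u+\eta\sum_vr_v\mu_va_v\big[\sigma_vg_v-16\sigma_v^+b_v-\kappa\sigma_v^-b_v\big]-2\eta^2\kappa^2B^2W-\frac{2\eta\Gamma B^2W}{\ell}.$$
The bracket is zero if $g_v=16b_v$ or $g_v=-\kappa b_v$. Otherwise $g_v=\sigma_v/\delta$, so $|\sigma_v|\le\kappa B\delta$ and the bracket is at least $-\kappa^2B^2\delta=-\varepsilon/\tau$. The result follows because $\eta\le\delta$ and $\Gamma B^2/\ell\le\varepsilon/\tau$. $\square$

**Lemma 3.6 (Revenue of the Plan)** *We have $\sum_vr_v\,\mathbb P\{v\in F(\omega)\}\ge(4-18\varepsilon)W$.*

*Proof:* Initially $y=8\mu$ and $d_v\le8$, so $\Phi\ge4W$. Let $M_k$ be the expected revenue marked in the first $k$ steps. By Lemma 3.5, the expected potential after $k$ steps is at least $(4-5\varepsilon)W-(1+\varepsilon)M_k$. Since $\sum_ur_uy_u\ge\Phi(y)$, we get
$$M_{k+1}-M_k\ge\eta\big[(4-5\varepsilon)W-(1+\varepsilon)M_k\big].$$
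Solving this recursion gives
$$M_n\ge(1-e^{-\tau})\,\frac{4-5\varepsilon}{1+\varepsilon}\,W\ge(4-13\varepsilon)W.$$

The bundles of different steps are independent. By Lemmas 3.4(a) and 3.2(b), the expected revenue of the overruled candidates is at most
$$G^2\sum_u\mu_u\sum_{\substack{v\text{ conflicts with }u\\ r_v<r_u/\Lambda}}r_v\mu_v\le\frac{G^2W}\Lambda=\varepsilon W.$$
The plan thus has expected revenue at least $(1-\varepsilon)(4-14\varepsilon)W\ge(4-18\varepsilon)W$. $\square$

We now turn to the execution of the plan.

**Lemma 3.7 (Validity of the Selection Probabilities)** *For every $t$-class and every request $v$ of period $t$, we have $p_v\le\lambda_v$.*

*Proof:* Let $\omega_0$ be the common image of the class, and evaluate each $f_m(v)$ at $\omega_0$. We may assume that some record in the class is regular for $v$. Its bundles differ from those of $\omega_0$ in only one step, so (6) and Lemma 3.4(c) give
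$$\sum_mf_m(v)\le\theta\lambda_v+4^{\bar s}\theta\lambda_v\le\lambda_v/\Theta.$$

A record in the class that is regular for $v$ is specified by a step $k$, a bundle $S\ni v$ such that $S^{<t}$ is the bundle of step $k$ in $\omega_0$, and the coin outcomes on $S\setminus S^{<t}$. The marking probabilities in step $k$ depend only on its hub and on earlier steps. Whether a candidate of step $k$ is overruled depends only on its request and on the other bundles. Hence, for fixed $\omega_0$, $k$ and $S$, the factors $\chi$ sum to at most one over the coin outcomes.

By (5), the records in the class that are regular for $v$ have total probability at most $\mathbb P(\omega_0)\,\Theta\sum_kf_k(v)\le\lambda_v\mathbb P(\omega_0)$. The class has probability at least $\mathbb P(\omega_0)$. $\square$

**Lemma 3.8 (Stability of the Plan)** *There is a choice of $\Theta$, depending only on $\varepsilon$, such that for every request $v$,*
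$$\mathbb P\{v\in F(\omega)\text{ and }\omega\text{ is not regular for }v\}\le2\varepsilon\mu_v.$$

*Proof:* We start with the second condition in (6). The type and bundle of step $k$ are independent of $\sum_{m\ne k}f_m(v)$. By Markov's inequality and Lemma 3.4, the probability that $v$ is confirmed and this condition fails is at most
$$G\mu_v\cdot\frac{G\mu_v}{\theta\lambda_v}\le\frac{G^2\mu_v}{\theta D}\le\frac{G^2\mu_v}{\bar s}\le\varepsilon\mu_v.$$

For the first condition, let $v=(t,j)$ and fix a step $k$ with $v\in S_k$. Define a second sequence of states $(a',b')$ by erasing the marks on $S_k\setminus S_k^{<t}$ and using the actual marks everywhere else. These states satisfy (4), and each is determined by the steps before it. If $v$ is confirmed in step $k$, they are the states of $\Psi_t(\omega)$. We use primes for all quantities computed from them.

*The states remain close.* Write $\|z\|=\sum_u\mu_u|z_u|$. The availabilities differ only on neighbors of $S_k$, so $\|a-a'\|\le|S_k|$ at all times. Let
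$$\beta=\|b-b'\|+B|S_k|.$$
Then $\|ab-a'b'\|\le\beta$, where products are taken coordinatewise. Neighborhoods are symmetric and have mass at most one, so
$$\|d-d'\|\le\beta,\qquad\|\bar d-\bar d'\|\le\Lambda\beta,\qquad\|\sigma-\sigma'\|\le\Lambda\beta.$$
Also, $|g_u-g'_u|\le\kappa|b_u-b'_u|+|\sigma_u-\sigma'_u|/\delta$. Each step therefore multiplies $\beta$ by at most $1+\eta(\kappa+\Lambda/\delta)$. Since $b=b'$ just after step $k$, we always have
$$\beta\le c_1|S_k|,\qquad\text{where } c_1=B\exp\big(\tau(\kappa+\Lambda/\delta)\big).$$

*The marking coins.* These have the same probabilities in both records up to step $k$. For a later step, (3) gives
$$\Gamma\,|q(u,h)-q'(u,h)|\le\frac B\varepsilon|a_ub_u-a'_ub'_u|+\frac B\varepsilon|w_h-w'_h|+\frac{B^2}{\varepsilon^2}|d_u-d'_u|.$$
The hub and bundle of that step are independent of both current states. By Lemma 3.4(a), the conditional expectation of the sum of $|q-q'|$ over its candidates is
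$$\eta\Gamma\sum_h\sum_{u\in N(h)}\mu_h\mu_u\,|q(u,h)-q'(u,h)|\le\frac{5\eta B^2c_1|S_k|}{\varepsilon^2}.$$
Every actual marking outcome has probability at least $q_0$ under the primed state. Each marking coin therefore contributes at most $|q-q'|/q_0$ to $\ln\rho$.

*The confirmation coins.* Such a coin can change its probability only if its request conflicts with a member of $S_k$. It then contributes at most $\ln(1/\varepsilon)$ to $\ln\rho$. Given $S_k$, the expected number of such candidates in other steps is at most $G|S_k|$.

Adding these bounds, summing over $k$, and using Lemma 3.4(a), we get $\mathbb E\big[\mathbb 1_{\{v\in F(\omega)\}}(\ln\rho)^+\big]\le c_2\mu_v$, where
$$c_2=(1+\bar s)\,G\Big(\frac{5\tau B^2c_1}{\varepsilon^2q_0}+G\ln\frac1\varepsilon\Big).$$
This constant does not depend on $\Theta$, $\theta$ or $K$. We choose $\Theta=\lceil\exp(c_2/\varepsilon)\rceil$. By Markov's inequality, $\mathbb P\{v\in F(\omega),\ \rho>\Theta\}\le\varepsilon\mu_v$. $\square$

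It remains to account for the resources that are not tokens.

**Lemma 3.9 (Resources with Larger Capacities)** *For every request $v$, the probability that $F(\omega)$ contains $v$ and exceeds the capacity of some resource in $A_v$ is at most $28\,\theta G^2(L/D)\,\mu_v\le\varepsilon\mu_v$.*

*Proof:* Only a resource $i\in A_v$ with $C=C_i\ge2$ can be overused. Condition on $v\in S_k$. Let $X$ count the other members of $S_k$ that use $i$, and let $Y$ count the candidates of other steps that use $i$. These variables are independent.

The set from which $S_k$ was thinned is feasible. Given that set and the type, $X$ is a sum of at most $C-1$ independent indicators with means at most $\theta\le1/4$. Hence $\mathbb EX\le\theta C$, and Chebyshev's inequality gives $\mathbb P\{X>C/2\}\le16\theta/C$.

By Lemma 3.4(a) and the capacity constraint in (2), we have $\mathbb EY\le GC/D$. Separating pairs of candidates from different steps and from the same step gives
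$$\mathbb E[Y(Y-1)]\le(GC/D)^2+\theta C\cdot GC/D.$$

Overuse requires $X+Y\ge C$, and hence $Y\ge1$. The case $X>C/2$ therefore has probability at most $16\theta G/D$. In the other case, $Y\ge C/2$ and so $Y(X+Y-1)\ge C^2/4$. By Markov's inequality, this has probability at most $4G^2/D^2+8\theta G/D$.

Since $G/D\le\theta$, the two cases total at most $28\theta G/D$. Summing over the at most $L$ resources and over $k$ gives the first bound. The second holds because $\theta\le1/(28\bar s)$ and $\bar s\ge G^2/\varepsilon$. $\square$

**Proof of Theorem 3.3:** The record $\omega^{t-1}$ is independent of the arrival in period $t$. Given its $t$-class, the policy selects $v$ with probability exactly $p_v$, so $\omega^t$ has conditional law $\mathbb Q$. By induction, every $\omega^t$ has the law of the record in Section 3.2. Moreover, $v=(t,j)$ is selected if and only if $\omega^t$ is regular for $v$.

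All plans in a $t$-class agree before period $t$, so $F(\omega^t)$ contains every request selected through period $t$. A selected request is therefore rejected only if $F(\omega^t)$ exceeds the capacity of one of its resources. By Lemmas 3.8 and 3.9,
$$\mathbb P\{v\text{ is accepted}\}\ge\mathbb P\{v\in F(\omega)\}-3\varepsilon\mu_v.$$
By Lemma 3.6, the expected revenue is at least $(4-21\varepsilon)W$. Lemma 3.2(a) now gives the guarantee.

For the running time, the program (2), the laws $\nu_k$ and the number of steps all have polynomial size. We can list a class by trying at most $n\,3^K(|\mathcal V|+1)^K$ extensions of $\omega_0$. The state updates are piecewise linear with fixed rational coefficients, so all states have polynomial bit length. The probability of each record can thus be computed exactly in polynomial time. $\square$

The constants $\tau,B,\Gamma,G,\Lambda,\kappa,1/\delta$ and $\ell$ are bounded by polynomials in $1/\varepsilon$. It follows that $K\le\exp(\exp(\mathrm{poly}(1/\varepsilon)))$.

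### 3.5 Limits on the Guarantee

Any instance of weighted $L$-set packing is an instance of our problem. We give each element capacity one and request each set in its own period with probability one. This has two consequences.

First, Theorem 3.3 cannot hold relative to the fluid program, which keeps only the capacity constraints and $0\le x_v\le\lambda_v$. The standard example takes the lines of a projective plane of order $L-1$, with unit revenues; see Chan and Lau (2012). Any two lines meet, so $\mathsf{OPT}=1$. The fluid solution $x_v=1/L$ has value $L-1+1/L$.

Second, hardness results for set packing apply here. Lee et al. (2024) prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon'>0$ and all sufficiently large $L$, no polynomial-time algorithm approximates $L$-dimensional matching within a factor $L/(12+\varepsilon')$. The order $1/L$ is therefore best possible under this assumption. We do not prove that the constant four is optimal, but a larger constant would improve on the set packing algorithms cited in Section 1.

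## 4. Extensions

### 4.1 Multiple Service Modes

Suppose that product $j$ can be served in any mode $o$ from an explicit list. Each mode has its own revenue and uses one unit of each of at most $L$ resources. The policy chooses the mode after seeing the product. This model includes online combinatorial auctions in which buyers arrive in a known order, have independent types, and list bundles of at most $L$ items.

**Theorem 4.1 (Performance under Multiple Service Modes)** *Theorem 3.3 holds with multiple service modes, where $\mathsf{OPT}$ is the value of the optimal policy in that model.*

*Proof:* Let the requests be the triples $v=(t,j,o)$, with $\lambda_v=\lambda_j^t$. In Definition 3.1 and in the definition of $f_m$, replace the event that a set contains $v$ by the event that it contains some mode of $(t,j)$. The set accepted by an optimal policy satisfies this stronger definition. Inequality (1) holds for the new event, with $p_v$ replaced by the largest keeping probability.

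The program now implies $\sum_o\mu_{(t,j,o)}\le\lambda_j^t/D$. Lemma 3.4(c) becomes $f_m(v)\le4^{\bar s}\theta\lambda_j^t$ and $\sum_m\mathbb Ef_m(v)\le G\lambda_j^t/D$, which are the bounds used in Lemmas 3.7 and 3.8. The proof of Lemma 3.7 then bounds by $\lambda_j^t$ the conditional probability of being regular for some mode of $(t,j)$. The policy uses this event when $j$ arrives and serves the mode named by $\omega^t$. The other arguments are unchanged. $\square$

### 4.2 Few Resources of Unit Capacity

The guarantee improves when only some of the resources of each product have capacity one.

**Theorem 4.2 (Performance under Mixed Capacities)** *Suppose that each product uses at most $L$ resources, of which at most $L_1$ have capacity one. Then Theorem 3.3 holds with the denominator $\max\{1+L_1,\lceil\varepsilon L\rceil,K\}$.*

*Proof:* Take $D$ to be this denominator. We still have $|U_v|\le D$ and $D\ge K$. The parameter $L$ enters otherwise only in Lemma 3.9, where now $L/D\le1/\varepsilon$. Since $\theta\le1/(28\bar s^2)$ and $\bar s\ge G^2/\varepsilon$, the bound in that lemma is still at most $\varepsilon\mu_v$. $\square$

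## 5. Conclusion

For large $L$, a polynomial-time policy can earn nearly $4/(1+L)$ of the optimal expected revenue under independent nonstationary arrivals. The main question left open is how much of this gain is available for small $L$. Our constants come mostly from the range of scales and from Lemma 3.8, and they are far too large for practical use. It would also be useful to know what is possible under customer choice, where a single assortment decision must serve all of the local solutions at once.
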